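# What Sparse Checkpoints Reveal: A Minimax Scaling Law for Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well any rule can merge $m$ equally spaced checkpoints of one SGD run. The setting is Gaussian power-law regression with unknown covariance, $N$ samples, a constant learning rate, and intrinsic time $T$. Up to logarithmic factors, the minimax risk is an explicit function of $N$, $T$, and $m$. Our bounds match for all hard tasks and whenever the capacity exponent is at least two; otherwise, one parameter window remains open. The law contains a square-root barrier: with $m\le\sqrt T$, no rule improves polynomially on tail averaging. With enough checkpoints, a merge computed from their Gram matrix and one training-loss average removes both the signal error of an undertrained run and the noise of an overtrained run. It attains the full-data minimax rate from a polynomially small fraction of the iterates, without revisiting the data or retuning the learning rate. This includes hard tasks on which averaged one-pass SGD is suboptimal under every bounded schedule. All results concern sample-based SGD, including its multiplicative noise.

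## 1 Introduction

A training run usually leaves behind checkpoints separated by many unrecorded updates. Model merging combines them into one model, most often by averaging with weights chosen in advance. In language-model pretraining, this recovers much of the benefit of learning rate (LR) decay (Sanyal et al., 2024; Li et al., 2025b; Tian et al., 2025).

Anonymous (2027) analyzes such averages through a functional scaling law for a diffusion model of SGD. Let $s$ and $q$ be the source and capacity exponents. After $N$ updates at LR $\eta$, the intrinsic time is $T=\eta N$, and a tail average of $m$ equally spaced checkpoints has risk of order

$$E_T+\frac{\eta}{m},\qquad E_T:=\underbrace{T^{-s}}_{\text{signal error}}+\underbrace{T^{1/q}/N}_{\text{retained noise}}. \tag{1.1}$$

Beyond $m\asymp T^{1-1/q}$, further checkpoints do not change this order. Lowering it requires a new run with a different LR. These conclusions concern one family of rules, however, and leave a more basic question unanswered.

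**Question.** *What is the smallest risk attainable from $m$ checkpoints of one run, and when does averaging attain it?*

The difficulty is that the updates between checkpoints are hidden and the covariance is unknown. We show that the answer depends on the spacing $h=T/m$ and an effective sample size $N_{\rm eff}$. With $\gamma=sq/(sq+1)$, the minimax risk is, up to logarithms and in the range given by Theorem 1,

$$\Psi=\min\Big\{\underbrace{E_T+\frac hN}_{\text{averaging}},\ \underbrace{N_{\rm eff}^{-\gamma}+\frac h{N_{\rm eff}}}_{\text{corrected merging}}\Big\},\qquad \frac1{N_{\rm eff}}=\frac1N+\frac{E_T}{m}. \tag{1.2}$$

Here $N^{-\gamma}$ is the minimax rate of a learner that sees the whole dataset. We make three contributions.

- **A merge for sparse checkpoints.** We construct a linear combination of checkpoints that attains (1.2). One rule corrects both terms of $E_T$, even when the leading modes relax completely between observations.
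- **Lower bounds for every rule.** The cost $\eta/m$ in (1.1) is information-theoretic. A second spacing cost, $hE_T/m=TE_T/m^2$, produces the square-root barrier. Both bounds allow the rule to read the entire training-loss log.
- **Checkpoint thresholds.** We identify the count below which averaging is optimal, and the count at which checkpoints support the same rate as the training data.

## 2 Related Work

**Averaging and scaling laws.** Tuned one-pass SGD with averaging attains $N^{-\min\{s,\gamma\}}$ (Dieuleveut & Bach, 2016; Mücke et al., 2019). Functional scaling laws describe the role of the schedule (Li et al., 2025a; 2026), and Meterez et al. (2026) study horizon-free schedules with averaging. Faster rates on hard tasks are known for modified training procedures, including multiple passes (Pillaud-Vivien et al., 2018) and momentum (Zhang et al., 2024). We leave training unchanged. Our starting point is the checkpoint-count theorem of Anonymous (2027, Theorem 3).

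**Post-processing a trajectory.** The closest algorithm is that of Block & Zhang (2025). For a continuously observed Ornstein–Uhlenbeck process with known Hessian, their maximum-likelihood estimator adds a Newton correction to the average. Our merge starts from that correction, but learns the curvature from sparse observations. Gram-dependent weights appear in nonlinear acceleration (Scieur et al., 2017), checkpoint extrapolation in Zhou et al. (2026), and post-hoc regularization in Neu & Rosasco (2018). Shen & Li (2026) show that trajectory-dependent convex weights give no minimax gain on a class of additive-noise quadratics. Our weights are signed and exploit the structure of regression noise.

**Borrowed techniques.** Estimating curvature from gradient covariance is classical (Berndt et al., 1974; Mandt et al., 2017). A two-term effective sample size also arises in regression with a proxy covariance sample (Li et al., 2022). Our lower bounds use Assouad's method (Tsybakov, 2009) and the idea of hiding a direction from a Krylov subspace (Nemirovsky & Yudin, 1983).

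## 3 Preliminaries

**Setting.** Samples satisfy $x\sim\mathcal N(0,H)$ in $\ell^2$ and $y=\langle x,\theta^*\rangle+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$. The excess risk is $\mathcal E(\theta)=\frac12\|\theta-\theta^*\|_H^2$, with $\|v\|_H^2=\langle v,Hv\rangle$.

Fix $q>1$, $0<s\le2-1/q$, and $C_0\ge5$. The class $\mathcal P$ consists of the problems that satisfy, in the eigenbasis of $H$,

$$C_0^{-1}j^{-q}\le\lambda_j\le C_0j^{-q},\qquad \sum_{\lambda_j\le u}\lambda_j|\theta_j^*|^2\le C_0u^s\quad(u>0). \tag{3.1}$$

The eigenbasis is unknown, and $\theta^*$ need not belong to $\ell^2$. The two-sided power laws of Anonymous (2027) imply (3.1) for a suitable $C_0$. A task is *hard* if $s<1-1/q$ and *easy* if $s>1-1/q$.

**Dynamics and observations.** From $\theta_0=0$, one-pass SGD performs

$$r_k=y_k-\langle x_k,\theta_k\rangle,\qquad \theta_{k+1}=\theta_k+\eta r_kx_k,\qquad 0\le k<N.$$

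Throughout, $N^{c_0-1}\le\eta\le\eta_{\max}$. Here $c_0\in(0,1)$ is fixed, and $\eta_{\max}\le1$ is a sufficiently small constant depending on $q$ and $C_0$.

Let $N=mn$. The checkpoints are $\theta_{[i]}=\theta_{in}$ for $1\le i\le m$, so $h=\eta n$. Interval $i$ consists of the steps $in\le k<(i+1)n$.

A *merging rule* is any measurable, possibly randomized, function $\hat\theta$ of the checkpoints and the loss log $(r_k^2)_{k<N}$. Define

$$\mathcal R=\inf\Big\{t:\ \text{some rule satisfies }\ \sup_{\mathcal P}\Pr\big(\mathcal E(\hat\theta)>t\big)\le\tfrac1{10}\Big\}.$$

**Notation.** Put $\ell=\log N$ and take $N$ large. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $(s,q,C_0,c_0)$. The symbols $\lessapprox$ and $\approx$ also hide powers of $\ell$. The two terms of $E_T$ balance at $T_*=N^{q/(sq+1)}$. A run is *undertrained* if $T<T_*$ and *overtrained* if $T>T_*$.

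## 4 A Minimax Scaling Law for Model Merging

**Theorem 1 (Minimax merging law).** *For all $\eta$ and $m$ as above, $\mathcal R\lessapprox\Psi$. Moreover, $\mathcal R\approx\Psi$, except possibly when*

$$T>T_*\qquad\text{and}\qquad T^{1-1/q}<m<T^{1/q}. \tag{4.1}$$

*The window (4.1) is empty if $q\ge2$ or $s\le1-1/q$.*

We state the upper and lower bounds separately, then combine them.

### 4.1 A Merge That Corrects Signal and Noise

**What increments measure.** Set

$$G=\frac{I-(I-\eta H)^n}{h}.$$

Given the past, an increment $\theta_{[i+1]}-\theta_{[i]}$ has mean $-hG(\theta_{[i]}-\theta^*)$. Its fluctuations carry information about $G$, because the stochastic gradient has covariance $\tau H+gg^\top$. Here $\tau$ is the current mean squared residual and $g$ is the population gradient.

This suggests a regularized Newton step. However, the eigenvalues of $G$ saturate at $1/h$, so a correction that is accurate in $G$-norm can be inaccurate in the leading modes of $H$. We therefore filter the correction using later checkpoints.

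**Construction.** The only tuning parameter is $\rho>0$. Put

$$M_0=\lfloor m/4\rfloor,\qquad L=\lceil\ell^5\rceil,\qquad M=\lfloor M_0/(L+1)\rfloor,\qquad K=\lceil3\ell\rceil.$$

First form an average and a mean velocity:

$$\bar\theta=\frac1{M_0}\sum_{i=M_0}^{2M_0-1}\theta_{[i]},\qquad \bar g=\frac{\theta_{[2M_0]}-\theta_{[M_0]}}{M_0h}.$$

Starting at checkpoint $2M_0$, take consecutive stages $p=0,\dots,L$, each of $2M$ intervals. Let the columns of $\Delta_p$ be the last $M$ increments of stage $p$. Let $P$ be the orthogonal projection of $\mathbb R^M$ onto polynomials of degree below $K$ in the time index. The fluctuation and trend matrices are

$$\hat F_p=\frac{\Delta_p(I-P)\Delta_p^\top}{\eta hM},\qquad \hat\Gamma_p=\frac{\Delta_pP\Delta_p^\top}{h^2M}.$$

Let $\hat\tau$ be the mean of $r_k^2$ over the last $M$ intervals of stage zero. Define

$$\begin{aligned}v_0&=\big(\hat\tau^{-1}(\hat F_0-\hat\Gamma_0)+\rho I\big)^{-1}(\bar g-\rho\bar\theta),\\ v_p&=(I-h\ell^{-3}\hat F_p)v_{p-1}\quad(1\le p\le L),\qquad \hat\theta=\bar\theta+v_L.\end{aligned} \tag{4.2}$$

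If the inverse does not exist, return $\bar\theta$. The term $\bar g$ advances unlearned modes, while $-\rho\bar\theta$ shrinks modes dominated by noise. The output is a linear combination of checkpoints, with weights determined by their Gram matrix and $\hat\tau$.

**Theorem 2 (Corrected merging).** *There is a constant $C_1$ such that, if $\max\{1,h\}\le d\le m/\ell^{C_1}$ and $\rho=d^{-q}$, then*

$$\mathcal E(\hat\theta)\lessapprox d^{-sq}+\frac d{N_{\rm eff}}$$

*with probability $1-o(1)$, uniformly over $\mathcal P$.*

Appendix A gives the proof.

### 4.2 Obstructions for Every Merging Rule

**Theorem 3 (Lower bounds).** *For all $\eta$ and $m$ as above,*

$$\mathcal R\gtrapprox N^{-\gamma}+\frac hN+\min\{T^{-s},(mT^s)^{-\gamma}\}+T^{-s}\min\Big\{1,\frac T{m^2}\Big\}. \tag{4.3}$$

The first term is the classical full-data bound (Caponnetto & De Vito, 2007). The second holds because a trajectory can be displaced between checkpoints without changing any checkpoint or logged loss. The third measures uncertainty about correlations among slow features.

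The fourth concerns the correlation between a slow feature and the leading feature. The leading mode forgets all but the end of each interval. Consequently, $m$ checkpoints provide only about $m/h$ observations of this correlation. Correcting the slow coefficient then disturbs the leading mode, and the disturbance cancels the gain unless $m\gg h$. Appendix B proves all four bounds.

**Proof of Theorem 1.** By Lemma 3 below and Markov's inequality, averaging the last $\lceil m/2\rceil$ checkpoints attains the first branch of (1.2).

Set $d=\max\{h,N_{\rm eff}^{1/(sq+1)}\}$, which is at least one for large $N$. If $d\le m/\ell^{C_1}$, Theorem 2 attains the second branch. Otherwise, that branch is at least $d/N_{\rm eff}\ge dE_T/m\gtrapprox E_T$, and also at least $h/N$, so averaging suffices.

For the lower bound, first let $T\le T_*$. Then $E_T\asymp T^{-s}$, and

$$\Psi\lesssim N^{-\gamma}+h/N+\min\{T^{-s},\,(mT^s)^{-\gamma}+T^{-s}h/m\},$$

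which is controlled by (4.3). If $T>T_*$, then $E_T\asymp T^{1/q}/N$. For $m\ge T^{1/q}$ we have $N_{\rm eff}\asymp N$, while for $m\le T^{1-1/q}$ we have $E_T\lesssim h/N$. The first two terms of (4.3) cover both cases. ∎

## 5 Implications for Designing Merging Strategies

### 5.1 When Is Averaging Enough?

**Corollary 1.** *Outside (4.1), tail averaging is minimax optimal up to logarithms whenever*

$$m\le\max\big\{\sqrt T,\ \eta/E_T,\ E_T^{-1/(sq)}\big\}.$$

The three conditions respectively make $hE_T/m$, $h/N$, and $(E_T/m)^\gamma$ at least $E_T$, so the corollary follows from (1.2). It covers extrapolation, coordinatewise rules, and learned merging rules. Conversely, if $m$ exceeds this threshold by a power of $N$, and $E_T$ exceeds $N^{-\gamma}$ by a power of $N$, then (4.2) improves polynomially on (1.1).

### 5.2 How Many Checkpoints Reach the Full-Data Rate?

**Corollary 2.** *Outside (4.1), $\mathcal R\approx N^{-\gamma}$ if and only if $m\gtrapprox\eta N^\gamma$ and at least one of the following holds: $E_T\approx N^{-\gamma}$, or $m\gtrapprox NE_T$. Sufficiency also holds within (4.1).*

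This follows by requiring one branch of (1.2) to be $\lessapprox N^{-\gamma}$.

**Tuned runs.** At $T=T_*$, the condition becomes $m\gtrapprox T^{1-1/q}$. The count that Anonymous (2027) derives for averaging is therefore necessary for every rule.

**Easy tasks without LR tuning.** Suppose $q\ge2$ and $\eta$ stays constant as $N$ grows. The averaging risk (1.1) stalls at $N^{-(1-1/q)}$, whereas

$$\mathcal R\approx m^{-1}+N^{-\gamma}.$$

Thus about $N^\gamma$ checkpoints replace LR tuning by the choice of $\rho$ after training.

**Hard tasks.** Under any deterministic schedule bounded by $\eta_{\max}$, a mode with $\lambda_j\le1/(2\eta_{\max}N)$ retains at least half of its initial mean error. Every predetermined convex average therefore has worst-case expected risk $\gtrsim N^{-s}$. At constant $\eta$, merging begins to improve this exponent at $m=N^{\max\{s,1/2,1/q\}}$. It reaches $N^{-\gamma}$ at $m=N^{\max\{\gamma,1-s\}}$.

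For example, take $q=3$ and $s=1/5$, the hard task used in the experiments of Anonymous (2027). With $m\asymp N^x$, the law has five phases.

| Range of $x$ | Decay exponent of $\mathcal R$ | Limiting effect |
|---|---|---|
| $[0,1/5]$ | $x$ | Checkpoint noise |
| $[1/5,1/2]$ | $1/5$ | Square-root barrier |
| $[1/2,7/13]$ | $2x-4/5$ | Disturbance of leading modes |
| $[7/13,4/5]$ | $\frac38(x+\frac15)$ | Unknown curvature of slow modes |
| $[4/5,1]$ | $3/8$ | Sample size |

## 6 Conclusion

The best risk attainable from sparse checkpoints is an explicit transformation of the averaging risk. Averaging is optimal below a checkpoint threshold. Above it, corrected merging can improve the scaling exponent of an undertrained or overtrained run, up to the full-data rate.

We have not proved a matching lower bound in (4.1), and we do not treat $s>2-1/q$. The upper bound uses the gradient-covariance identity of well-specified Gaussian regression. Its logarithmic factors are large and unoptimized, and we make no empirical claim about language models.

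## AI Use Statement

An AI model produced the results and text. The proofs have not been machine-checked, and no experiments were run.

## A Proof of Theorem 2

We work in the eigenbasis of $H$, with modes indexed by $a,b$. Let $\mathbb E_k$ condition on the samples before step $k$. Define

$$A=I-\eta H,\quad u_k=H^{1/2}(\theta_k-\theta^*),\quad \tau_k=\mathbb E_kr_k^2=1+\|u_k\|^2,\quad \omega_k=r_kH^{-1/2}x_k+u_k.$$

Gaussian moment identities give

$$u_{k+1}=Au_k+\eta H\omega_k,\qquad \mathbb E_k\omega_k=0,\qquad \mathbb E_k[\omega_{ka}\omega_{kb}]=\tau_k\mathbf 1_{a=b}+u_{ka}u_{kb}. \tag{A.1}$$

Assume $\eta\lambda_1\le1/2$. Let $\mu_a$ be the eigenvalues of $G$, and put $\pi_a=h\mu_a=1-(1-\eta\lambda_a)^n$. As functions of $\lambda_a$, the value $\mu_a$ is increasing and the ratio $\mu_a/\lambda_a$ is nonincreasing. Also,

$$\mu_a\le\min\{\lambda_a,1/h\}\le2\mu_a,\qquad \mu_a/\lambda_a\ge\max\{e^{-h\lambda_a},1/n\}. \tag{A.2}$$

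We write $O_2(t)$ for a random variable with $L^2$ norm $\lesssim t$.

### A.1 Moment Estimates

The next two lemmas also hold conditionally after restarting the clock at any deterministic step. In that case, $u_0$ and $\tau_0$ refer to the restart.

**Lemma 1 (Linear forms).** *We have $\sup_k\|\tau_k\|_{L^4}\le4\tau_0$. For deterministic Hilbert–Schmidt operators $C_k$,*

$$\Big\|\sum_kC_k\omega_k\Big\|_{L^8}^2\lesssim\tau_0\sum_k\|C_k\|_F^2.$$

*The same holds for label-noise variance in $[1,2]$, with $\tau_k=\mathbb E_kr_k^2$.*

*Proof.* Burkholder's inequality (Burkholder, 1991) and Minkowski's inequality give $\|\sum d_k\|_{L^8}^2\lesssim\sum\|d_k\|_{L^8}^2$ for Hilbert-valued martingale differences. Gaussian moment equivalence gives $\|C_k\omega_k\|_{L^8}^2\lesssim\|C_k\|_F^2\|\tau_k\|_{L^4}$.

Unroll (A.1) and use $\sum_{l\ge0}\|\eta HA^l\|_F^2\le\eta\operatorname{tr}H$. This yields

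$$\|\tau_k\|_{L^4}\le2\tau_0+C\eta\operatorname{tr}(H)\max_{l<k}\|\tau_l\|_{L^4}.$$

For small $\eta_{\max}$, induction proves the first claim. The second follows. ∎

Put $\alpha_{ab}=(1-\eta\lambda_a)(1-\eta\lambda_b)$ and $\beta_{ab}=\alpha_{ab}+\eta^2\lambda_a\lambda_b$. Then

$$1-\beta_{ab}\ge\eta(\lambda_a+\lambda_b)/2. \tag{A.3}$$

**Lemma 2 (Quadratic forms).** *Fix $a$ and deterministic matrices $Q^b$ with $\|Q\|^2:=\sum_b\|Q^b\|_F^2<\infty$. Then*

$$\sum_{b,k,l}Q^b_{kl}\omega_{ka}\omega_{lb}=\sum_kQ^a_{kk}(\tau_k+u_{ka}^2)+\sum_{b\ne a}\sum_kQ^b_{kk}\beta_{ab}^ku_{0a}u_{0b}+O_2(\tau_0\|Q\|).$$

*Proof.* The terms with $l<k$ form a martingale in $k$. By Hölder's inequality and Lemma 1, its $k$th difference has second moment $\lesssim\tau_0^2\sum_{l,b}(Q^b_{kl})^2$.

The terms with $k<l$ form a martingale with differences $\langle c_l,\omega_l\rangle$, where $c_{lb}=\sum_{k<l}Q^b_{kl}\omega_{ka}$. Their second moments are at most $2\mathbb E[\tau_l\|c_l\|^2]\lesssim\tau_0^2\sum_{k,b}(Q^b_{kl})^2$.

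Subtracting the conditional means in (A.1) from the terms with $k=l$ gives another martingale of size $O_2(\tau_0\|Q\|)$. It remains to treat $\sum_{b\ne a}\sum_kQ^b_{kk}u_{ka}u_{kb}$. For $b\ne a$,

$$\begin{aligned}u_{k+1,a}u_{k+1,b}={}&\beta_{ab}u_{ka}u_{kb}+\eta\lambda_a(1-\eta\lambda_b)\omega_{ka}u_{kb}+\eta\lambda_b(1-\eta\lambda_a)u_{ka}\omega_{kb}\\&+\eta^2\lambda_a\lambda_b(\omega_{ka}\omega_{kb}-u_{ka}u_{kb}).\end{aligned}$$

Unrolling gives the stated initial-value term. The last three terms at step $k$ receive the coefficient $\tilde Q_k^b=\sum_{l>k}Q^b_{ll}\beta_{ab}^{l-k-1}$. Young's convolution inequality and (A.3) imply

$$\eta(\lambda_a+\lambda_b)\|\tilde Q^b\|_2\le2\|Q^b\|_F.$$

The remainder is therefore a martingale whose differences are sums of $\omega_{ka}\langle c_k^1,u_k\rangle$, $u_{ka}\langle c_k^2,\omega_k\rangle$, and the conditionally centered $\omega_{ka}\langle c_k^3,\omega_k\rangle$. The vectors $c_k^i$ are deterministic, with $\sum_k\|c_k^i\|^2\le4\|Q\|^2$. Each term is $O_2(\tau_0\|c_k^i\|)$, because $\|u_k\|^2\le\tau_k$. ∎

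Write $e_{[i]}=\theta_{[i]}-\theta^*$. Then $e_{[i+1]}=(I-hG)e_{[i]}+\zeta_i$, where the innovations $\zeta_i$ are martingale differences. Summing a geometric series gives

$$\tfrac12\eta hG\preceq\eta^2H\sum_{l<n}A^{2l}\preceq\eta hG.$$

Hence, conditionally on the start of interval $i$, (A.1) and Lemma 1 give

$$\operatorname{Cov}(\zeta_i)\succeq\tfrac12\eta hG,\qquad \|\langle v,\zeta_i\rangle\|_{L^4}^2\lesssim\tau_{in}\,\eta h\|v\|_G^2. \tag{A.4}$$

**Lemma 3 (Averaging).** *Let $\bar e$ be the error of an average of at least $m/8$ consecutive checkpoints, none earlier than step $N/8$. Then*

$$\mathbb E\|\bar e\|_H^2\lesssim E_T+h/N,\qquad \mathbb E\|hG\bar e\|_H^2\lesssim T^{-s}/m^2+h/N.$$

*Proof.* We have $|\mathbb E\bar e_a|\le|\theta_a^*|e^{-\lambda_aT/8}$. By (3.1) and $\pi_a\le h\lambda_a$, the means contribute $O(T^{-s})$ and $O(T^{-s}/m^2)$.

Each innovation enters $\bar e_a$ with coefficient $\lesssim\min\{1,(m\pi_a)^{-1}\}$. Thus

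$$\operatorname{Var}\bar e_a\lesssim m\eta\pi_a\min\{1,(m\pi_a)^{-2}\}.$$

After multiplication by $\lambda_a$, this is $\lesssim N^{-1}\min\{1,T^2\lambda_a^2\}$ when $h\lambda_a\le1$, and $\lesssim\lambda_a\eta/m$ otherwise. Summation proves the first bound, since $\eta/m=h/N$. The second follows from $\pi_a^2\operatorname{Var}\bar e_a\lesssim\eta/m$. ∎

### A.2 Curvature Estimates from One Stage

Write $U\prec V$ if, for every $c>0$, there is $C$ such that $\Pr(U>\ell^CV)\le\ell^{-c}$ for large $N$. Markov's inequality gives $\tau_k\prec1$. It also gives $U\prec V$ whenever $V$ is known at the start of a stage and the conditional mean of $U\ge0$ is at most $(\ell\tau_0)^{O(1)}V$.

The exponents hidden below do not depend on $C_1$, which we choose last. In particular, we may assume $M\ge\ell^6d$. Set $S=(G+\rho I)^{-1/2}$, and note that

$$\operatorname{tr}(SGS)\le\sum_a\frac{\lambda_a}{\lambda_a+\rho}\lesssim d.$$

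**Lemma 4.** *Consider one stage, with matrices $\hat F,\hat\Gamma$ and with $\hat\tau$ the mean squared residual over its second half. Let $v\in\ell^2$ be known at its start.*

1. *$\|S(\hat F-\hat\Gamma-\hat\tau G)v\|^2\prec\frac dm\|v\|_G^2+\|hGv\|_G^2$.*
2. *There is a random diagonal operator $D\succeq G/2$ such that $\|h(\hat F-D)v\|_H^2\prec\frac dm\|v\|_G^2$. Conditionally, $D_a=O_2(\tau_0\mu_a)$. Unconditionally, $\Pr(h\|D\|>\ell^3)\lesssim\ell^{-8}$.*
3. *With probability $1-o(1)$, $\hat F-\hat\Gamma+\hat\tau\rho I\succeq(G+\rho I)/100$.*

*Proof.* Restart the clock at the beginning of the stage. Its steps are $0\le k<2Mn$, and the retained intervals are $M\le i<2M$. Moment bounds are conditional on this start unless stated otherwise.

**Step 1: Separating trend and noise.** Write $\Delta/\sqrt{\eta hM}=X+Y$, where $Y$ is the conditional mean. Let $i(k)$ be the interval containing step $k$, and set $\delta_k=(i(k)+1)n-k\in\{1,\dots,n\}$. By (A.1),

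$$Y_{ai}=-\sqrt{\frac n{M\lambda_a}}\,\mu_a(1-\pi_a)^iu_{0a},\qquad X_{ai}=\sum_k(W_a)_{ik}\omega_{ka},$$

where

$$(W_a)_{ik}=\sqrt{\frac{\lambda_a}{Mn}}(1-\eta\lambda_a)^{\delta_k-1}\times\begin{cases}1,&i=i(k),\\-\pi_a(1-\pi_a)^{i-i(k)-1},&i>i(k),\\0,&i<i(k).\end{cases}$$

The last factor is a convolution filter with $\ell^1$ norm at most two. Therefore $\|W_a\|^2\le4\mu_a/M$ and $\|W_a\|_F^2\le4\mu_a$. For $z\in\mathbb R^M$, Lemma 1 gives

$$\|v^\top Xz\|_{L^8}^2\lesssim\tau_0\|v\|_G^2\|z\|^2/M. \tag{A.5}$$

For any $c\ge0$, the degree-$(K-1)$ Taylor polynomial of $e^{-ci}$ about $3M/2$ has error at most $(cM/2)^Ke^{-cM}/K!\le2^{-K}\le N^{-2}$ on $[M,2M]$. Thus row $a$ of $Y_\perp=Y(I-P)$ has norm at most $\sqrt{\mu_a}|u_{0a}|/N$.

With $\Gamma=YY^\top/n$, we have

$$\begin{aligned}\hat F-XX^\top&=-XPX^\top+XY_\perp^\top+Y_\perp X^\top+Y_\perp Y_\perp^\top,\\ n(\hat\Gamma-\Gamma)&=XPX^\top+XPY^\top+YPX^\top-Y_\perp Y_\perp^\top.\end{aligned} \tag{A.6}$$

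Since $P$ has rank $K$, (A.5) implies

$$\big((\hat F-XX^\top)v\big)_a=O_2\big(\tau_0K\sqrt{\mu_a}\|v\|_G/M\big),\qquad \|SXP\|_F^2\prec\frac dm,\qquad \|PX^\top v\|^2\prec\frac{\|v\|_G^2}m. \tag{A.7}$$

Put $\varepsilon=\|A^{Mn}u_0\|^2$. The formula for $Y$ gives $\|SY\|_F^2\le n\varepsilon$ and $\|Y^\top v\|^2\le n\varepsilon\|v\|_G^2$. Unconditionally, $\mathbb Eu_{0a}^2\lesssim\lambda_a(|\theta_a^*|^2+\eta)$, so

$$\mathbb E\varepsilon\lesssim(Mh)^{-s}+\eta(Mh)^{1/q-1}\lessapprox E_T.$$

Substituting these estimates and $\|SX\|_F^2\prec d$ into (A.6) yields

$$\|S(\hat\Gamma-\Gamma)v\|^2\prec\frac dm\|v\|_G^2,\qquad \|S(\hat F-\hat\Gamma-XX^\top)S\|\prec\frac dm+E_T. \tag{A.8}$$

**Step 2: Off-diagonal entries.** Put $c_k^{ab}=(W_a^\top W_b)_{kk}$. The formula for $W_a$ gives

$$0\le c_k^{ab}\le\frac{2\sqrt{\lambda_a\lambda_b}}{Mn}\alpha_{ab}^{\delta_k-1},\qquad \Big|c_k^{ab}-\frac{\sqrt{\lambda_a\lambda_b}}{Mn}\mathbf 1_{k\ge Mn}\Big|\le\frac{\sqrt{\lambda_a\lambda_b}}{Mn}(\pi_a+\pi_b). \tag{A.9}$$

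Define

$$D_a=\sum_kc_k^{aa}(\tau_k+u_{ka}^2),\qquad \Gamma_{ab}^\circ=\frac{\sqrt{\lambda_a\lambda_b}}{Mn}\sum_{k=Mn}^{2Mn-1}\alpha_{ab}^ku_{0a}u_{0b}.$$

We claim that both $\sum_kc_k^{ab}\beta_{ab}^ku_{0a}u_{0b}$ and $\Gamma_{ab}$ differ from $\Gamma_{ab}^\circ$ by

$$O\big(\sqrt{\mu_a\mu_b}\,|u_{0a}u_{0b}|/M\big). \tag{A.10}$$

For the first comparison, (A.3) gives $\sum_{k\ge0}(\beta_{ab}^k-\alpha_{ab}^k)\le1$. Together with (A.9), it bounds the difference by $|u_{0a}u_{0b}|$ times

$$\frac{\sqrt{\lambda_a\lambda_b}}M\Big(\frac{2(\mu_a+\mu_b)}{\lambda_a+\lambda_b}+\frac1n\Big)\le\frac{5\sqrt{\mu_a\mu_b}}M.$$

The last inequality uses (A.2) and the monotonicity of $\mu_a$ and $\mu_a/\lambda_a$.

For the second comparison, put $x=h(\lambda_a+\lambda_b)$. Both $\mu_a\mu_b/(\lambda_a\lambda_b)$ and $n^{-1}\sum_{l<n}\alpha_{ab}^l$ lie in $[1-x,1]$. The difference is therefore at most $\sqrt{\lambda_a\lambda_b}\,xe^{-Mx}|u_{0a}u_{0b}|$. Since $\sqrt{\lambda_a\lambda_b}e^{-x/2}\le\sqrt{\mu_a\mu_b}$, the claim follows.

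Apply Lemma 2 with $Q^b=v_bW_a^\top W_b$, for which $\|Q\|^2\le16\mu_a\|v\|_G^2/M$. With (A.7) and (A.10), this gives

$$(\hat Fv)_a=D_av_a+\sum_{b\ne a}\Gamma_{ab}v_b+O_2\big(\tau_0\sqrt{\mu_a/M}\,\|v\|_G\big). \tag{A.11}$$

**Step 3: Diagonal entries and part 1.** Since $\sum_kc_k^{aa}\le4\mu_a$, we have $D_a=O_2(\tau_0\mu_a)$. We next show

$$D_a-\Gamma_{aa}-\hat\tau\mu_a=O_2\big(\tau_0\mu_a(\pi_a+M^{-1/2})\big). \tag{A.12}$$

If $h\lambda_a>1$, then $\pi_a\ge1/2$ and each term on the left is $O_2(\tau_0\mu_a)$.

Otherwise, (A.9) and $\lambda_a-\mu_a\lesssim\mu_a\pi_a$ give

$$D_a=\frac1{Mn}\sum_{k\ge Mn}(\mu_a\tau_k+\lambda_au_{ka}^2)+O_2(\tau_0\mu_a\pi_a).$$

The average of $\tau_k$ is $\hat\tau+O_2(\tau_0/\sqrt{Mn})$, because $r_k^2-\tau_k$ are martingale differences. For $k\ge Mn$, Lemma 1 gives

$$u_{ka}^2-\alpha_{aa}^ku_{0a}^2=O_2\big(\tau_0(\eta\lambda_a+\sqrt{\eta\lambda_a}\,e^{-\eta\lambda_aMn})\big)=O_2\big(\tau_0(\pi_a+M^{-1/2})\big).$$

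Now (A.10) proves (A.12). Square the errors in (A.11) and (A.12), the latter multiplied by $v_a$, and sum with weights $(\mu_a+\rho)^{-1}$. Together with (A.8), this proves part 1.

**Step 4: Part 2.** Retaining only the entries $i=i(k)$ of $W_a$ and using $\tau_k\ge1$ gives $D_a\ge\mu_a/2$. The inequality $x(1-x)^{\delta-1}\le1/\delta$ and (A.9) give

$$h\|D\|\le\frac4M\sum_k\frac{\tau_k}{\delta_k}.$$

The right side has unconditional $L^4$ norm $O(\ell)$, which proves the tail bound.

After multiplication by $h$, the error in (A.11) has mean squared $H$-norm

$$\lesssim\frac{\tau_0^2h^2}M\sum_a\lambda_a\mu_a\,\|v\|_G^2\lesssim\frac{\tau_0^2h}M\|v\|_G^2.$$

Also, $|\Gamma_{ab}|\le\sqrt{\mu_a\mu_b}\,e^{-\lambda_aMh}|u_{0a}u_{0b}|$. Hence $h$ times the off-diagonal term in (A.11) has $H$-norm at most $\tau_0\|v\|_G/M$. Since $d\ge\max\{1,h\}$, part 2 follows.

**Step 5: Part 3.** We use the adapted matrix Chernoff inequality (Tropp, 2011). For adapted $p\times p$ matrices $0\preceq B_i\preceq RI$, it states that

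$$\Pr\Big(\lambda_{\min}\big(\textstyle\sum B_i\big)\le t/2,\ \ \lambda_{\min}\big(\sum\mathbb E[B_i\mid\text{past}]\big)\ge t\Big)\le p\,e^{-t/(8R)}.$$

Let $\chi_i$ be column $i$ of $\sqrt M\,SX$. Call interval $i$ *good* if $\tau_{in}\le\ell$ and $\mathbb E_{in}\|\chi_i\|^2\le\ell d$. Unconditionally, $\mathbb E\|\chi_i\|^2\lesssim d$. By Markov's inequality, at least half the intervals are good with probability $1-o(1)$.

The conditionally centered part of $\chi_i$ is $S\zeta_i/\sqrt{\eta h}$. On a good interval, (A.4) therefore gives, for every $z$,

$$\mathbb E_{in}[\chi_i\chi_i^\top]\succeq\tfrac12SGS,\qquad \big(\mathbb E_{in}\langle z,\chi_i\rangle^4\big)^{1/2}\lesssim\ell\,\mathbb E_{in}\langle z,\chi_i\rangle^2.$$

The event $\|\chi_i\|^2>\ell^4d$ has conditional probability at most $\ell^{-3}$. By Cauchy–Schwarz, discarding it preserves at least half of every directional second moment. Thus

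$$B_i=\mathbf 1_{\{i\text{ good}\}}\big(\chi_i\chi_i^\top\mathbf 1_{\{\|\chi_i\|^2\le\ell^4d\}}+\rho S^2\big)$$

has conditional mean $\succeq I/4$ on good intervals.

Choose $p=N^{O(1)}$ with $\sum_{a>p}\lambda_a\le\rho/N$. Apply the inequality to the first $p$ coordinates, with $t=M/8$ and $R=\ell^4d+1$. With probability $1-o(1)$, the corresponding block of $S(XX^\top+\rho I)S$ is $\succeq I/16$.

On the remaining coordinates, $\rho S^2\succeq I/2$, and the rows of $SX$ have total squared norm $o(1)$ in probability. Using $\|z+z'\|^2\ge\frac12\|z\|^2-\|z'\|^2$, we obtain $S(XX^\top+\rho I)S\succeq I/32$ on all of $\ell^2$.

Finally, $\hat\tau\ge1/2$ with probability $1-o(1)$. The second quantity in (A.8) is $o(1)$ in probability when $C_1$ is large, because $E_T$ is polynomially small. Part 3 follows. ∎

### A.3 Risk of the Corrected Merge

Put $R=d^{-sq}+d/N_{\rm eff}$ and $\bar e=\bar\theta-\theta^*$. Lemma 3 gives

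$$\|\bar e\|_H^2\prec E_T+R,\qquad \|hG\bar e\|_H^2\prec R. \tag{A.13}$$

**Step 1: The ideal correction.** We have $\bar g=-G\bar e+\bar\zeta$, where $\bar\zeta=(M_0h)^{-1}\sum_{i=M_0}^{2M_0-1}\zeta_i$ and $\mathbb E\bar\zeta_a^2\lesssim\mu_a/N$. For $v^\circ=(G+\rho I)^{-1}(\bar g-\rho\bar\theta)$, it follows that

$$\bar e+v^\circ=(G+\rho I)^{-1}(\bar\zeta-\rho\theta^*).$$

The noise has mean squared $G$-norm $\lesssim d/N$. By (3.1), (A.2), and $s<2$, the modes with $h\lambda_a\le1$ contribute squared bias $\lesssim\rho^s$. The other modes contribute at most

$$2h\rho^2\sum_{\lambda_a>1/h}|\theta_a^*|^2\lesssim\ell\,h^{1+(1-s)_+}\rho^2\lesssim\ell\rho^s.$$

The first inequality follows by dyadic summation. The second uses $h\le d=\rho^{-1/q}$ and $s\le2-1/q$. Together with (A.13), this gives

$$\|\bar e+v^\circ\|_G^2\prec R,\qquad \|v^\circ\|_G^2\prec E_T+R,\qquad \|hGv^\circ\|_G^2\prec R.$$

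**Step 2: The estimated correction.** The resolvent identity gives

$$v_0-v^\circ=(\hat F_0-\hat\Gamma_0+\hat\tau\rho I)^{-1}(\hat\tau G+\hat\Gamma_0-\hat F_0)v^\circ.$$

The vector $v^\circ$ is known before stage zero. Parts 1 and 3 of Lemma 4 imply, with probability $1-o(1)$,

$$\|v_0-v^\circ\|_G^2\lessapprox\frac dm(E_T+R)+R\lesssim R.$$

Consequently, $\|\bar e+v_0\|_G^2\lessapprox R$ and $\|v_0\|_G^2\lessapprox E_T+R$.

**Step 3: Filtering.** Let $D^{(p)}$ be the diagonal operator of stage $p$, and put $\kappa=h\ell^{-3}$. By part 2 and a union bound, with probability $1-o(1)$ all stages $p\ge1$ satisfy

$$v_p=(I-\kappa D^{(p)})v_{p-1}+z_p,\qquad \|z_p\|_H^2\lessapprox\frac dm\|v_{p-1}\|_G^2,\qquad \frac G2\preceq D^{(p)}\preceq\frac I\kappa.$$

For large $C_1$, this gives $\|v_p\|_G\le(1+1/L)\|v_{p-1}\|_G$, and hence $\|v_p\|_G\le3\|v_0\|_G$. With $\Phi=\prod_{p=1}^L(I-\kappa D^{(p)})$, we obtain

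$$\|v_L-\Phi v_0\|_H^2\lessapprox\frac dm(E_T+R)\lesssim R.$$

We have $0\le\Phi_a\le e^{-\ell^2\pi_a/2}$. Considering $h\lambda_a\le1$ and $h\lambda_a>1$ separately, (A.2) gives $\|\Phi z\|_H^2\le2\|z\|_G^2$ for every $z$.

Moreover, $0\le1-\Phi_a\le\kappa\sum_pD_a^{(p)}$. The conditional bound $D_a^{(p)}=O_2(\tau_0\mu_a)$ and (A.13) give $\|(I-\Phi)\bar e\|_H^2\lessapprox R$ with probability $1-o(1)$.

Each term of

$$\hat\theta-\theta^*=\Phi(\bar e+v_0)+(I-\Phi)\bar e+(v_L-\Phi v_0)$$

therefore has squared $H$-norm $\lessapprox R$. This proves Theorem 2. ∎

## B Proof of Theorem 3

Coordinates now refer to the standard basis of $\ell^2$. It suffices to prove each term of (4.3) separately.

We use Assouad's argument in the following form. Suppose problems are indexed by $d$ signs, and neighboring problems have observation laws within total variation $1/10$. Suppose also that each output determines estimated signs, and that its risk is at least $t$ times the number of incorrect signs. Under the uniform prior, each sign is incorrect with probability at least $0.45$. At least $d/4$ signs are therefore incorrect with probability greater than $1/4$, which gives $\mathcal R\gtrsim dt$.

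### B.1 Sample Size

Take $H=\operatorname{diag}(j^{-q})$ and $\sqrt{\lambda_j}\theta_j^*=\pm cN^{-1/2}$ for $j\le d=\lfloor N^{1/(sq+1)}\rfloor$, with all other coordinates zero. For small $c$, these problems belong to $\mathcal P$. Neighboring full datasets have Kullback–Leibler (KL) divergence $2c^2$. Pinsker's inequality then gives $\mathcal R\gtrsim d/N\asymp N^{-\gamma}$.

### B.2 Displacing the Path between Checkpoints

Keep the same $H$, and compare the targets $0$ and $(\delta,0,0,\dots)$, where $\delta^2=\eta/(m\ell^3)$. Put $J_1=\lceil1/\eta\rceil$ and $J_2=J_1\lceil\ell^2\rceil$. If $n<2J_2$, then $h\lesssim\ell^2$, and Appendix B.1 already gives $\mathcal R\gtrapprox h/N$. Assume $n\ge2J_2$.

**Step 1: A transformation that preserves the observations.** Describe a run by $(x_k,r_k)_{k<N}$, which is equivalent to its dataset. Starting from a run with target zero, define a shift $z_k\in[0,\delta]$ with $z_0=0$.

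The desired level of the shift is zero during the last $J_2$ steps of each interval, and $\delta$ otherwise. Whenever $|r_k|\ge1/2$ and the shift is not at its desired level, move it by $\delta/J_1$ toward that level. At other steps, leave it unchanged.

Keep every residual, and replace $x_{k1}$ by $x_{k1}+c_k$, where

$$c_k=\frac{z_{k+1}-z_k}{\eta r_k},\qquad |c_k|\le2\delta.$$

The transformed iterates differ from the original ones by $z_k$ in their first coordinate.

Conditionally on the past, $|r_k|\ge1/2$ has probability at least $1/2$. Outside an event of probability $N2^{-\ell^2}$, it occurs in every stretch of $\lceil\ell^2\rceil$ steps. Every change of level then finishes within $J_2$ steps, so all checkpoints and losses are preserved.

**Step 2: Its likelihood cost.** The transformation is causal and invertible. At each step, it is a shear of $(x_{k1},r_k)$ with unit Jacobian. Its conditional log-likelihood ratio against a run with the second target is

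$$c_kx_{k1}+\xi_kt_k+\tfrac12(c_k^2+t_k^2),\qquad t_k=(z_k-\delta)(x_{k1}+c_k)+c_k\theta_{k1}.$$

Given the past, $x_{k1}+\xi_k\theta_{k1}$ and $r_k$ are jointly Gaussian and uncorrelated. Thus $\mathbb E_k[c_k(x_{k1}+\xi_k\theta_{k1})]=0$. Since also $\mathbb E_k[\xi_kx_{k1}]=0$, the conditional KL divergence is $\lesssim\delta^2(1+\theta_{k1}^2)$.

The log-likelihood ratio vanishes when $z_k=z_{k+1}=\delta$. Outside the exceptional event, only the first and last $J_2$ steps of each interval contribute. Lemma 1 and Cauchy–Schwarz make the exceptional contribution negligible. The total divergence is $O(mJ_2\delta^2)=o(1)$.

The two observation laws are therefore within total variation $o(1)$, and $\mathcal R\gtrsim\delta^2\approx h/N$.

### B.3 Removing the Feedback of a Slow Feature

**Lemma 5.** *Suppose two problems have the same law of $(x_{-j},y)$, and that under them*

$$x_j=U_\pm+\varsigma w.$$

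*Here $U_\pm$ are linear functions of $(x_{-j},y)$, and $w$ is a standard Gaussian independent of $(x_{-j},y)$. Let $(\theta_k^\circ,r_k^\circ)$ be SGD run without feature $j$, and put $Z_k=\eta\sum_{l<k}r_l^\circ x_{lj}$. The observation laws have total variation at most*

$$\frac12\sum_\pm\Big(\mathbb E_\pm x_j^2\sum_{k<N}\mathbb E_\pm Z_k^2\Big)^{1/2}+\mathbb E\min\{1,\mathcal D\},\qquad \mathcal D^2=\sum_{i<m}\frac{\big(\sum_{k\in i}r_k^\circ(U_+-U_-)_k\big)^2}{\varsigma^2\sum_{k\in i}(r_k^\circ)^2}, \tag{B.1}$$

*where $k\in i$ ranges over interval $i$.*

*Proof.* Feed full SGD the modified labels $y_k+x_{kj}Z_k$. By induction, its residuals are $r_k^\circ$ and its iterates are $(\theta_k^\circ,Z_k)$. The modified dataset has KL divergence $\frac12\sum_k\mathbb E(x_{kj}Z_k)^2$ from the original one. Pinsker's inequality gives the first term of (B.1).

To compare the two modified runs, condition on all $(x_{k,-j},y_k)$. Only the increments of $Z$ between checkpoints remain random. They are independent Gaussians, with the same variances under both problems. The Mahalanobis distance between their mean vectors is $\mathcal D$, which gives the second term. ∎

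### B.4 A Direction That the Trajectory Does Not Explore

**Step 1: Construction.** Let $w_1,w_2,\dots,\xi$ be independent standard Gaussians. In this subsection, $\langle\cdot,\cdot\rangle$ denotes covariance on their linear span, and $(v)_k$ denotes the value of $v$ on sample $k$.

Put

$$\lambda_\circ=\frac1{TK^2(qK)^q},\qquad t_i=(\lambda_\circ i^2)^{-1/q},\qquad j_i=\lceil t_i\rceil\quad(1\le i\le K).$$

Since $t_K\ge qK$ and $t_i-t_{i+1}\ge2$, the indices $j_i$ are distinct and exceed one. Set $\Lambda_{j_i}=\lambda_\circ i^2$, and $\Lambda_j=j^{-q}$ at all other indices. Then $j^{-q}\le\Lambda_j\le2j^{-q}$.

Define $\nu_i=2(-1)^{i+1}\binom{2K}{K+i}/\binom{2K}K$. A finite difference of order $2K$ annihilates polynomials of lower degree, so

$$|\nu_i|\le2,\qquad \sum_i\nu_i=1,\qquad \sum_i\nu_ii^{2p}=0\quad(1\le p<K).$$

With $\alpha^2=\lambda_\circ^s/K^3\approx T^{-s}$, set

$$\psi=K^{-1/2}\sum_iw_{j_i},\qquad f^{(p)}=\alpha K^{1/2}\sum_i\nu_i\Lambda_{j_i}^pw_{j_i}.$$

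Then $\langle\psi,f^{(0)}\rangle=\alpha$, whereas $\langle\psi,f^{(p)}\rangle=0$ for $1\le p<K$.

Let $J$ be a finite set of indices above $j_1$. Let $\epsilon,\epsilon'\in\mathbb R^J$ have norms at most $1/4$, and extend them by zero outside $J$. Define

$$x_j=\sqrt{\Lambda_j}(w_j+\epsilon_j\psi+\epsilon_j'w_1),\qquad y=f^{(0)}-\alpha\sum_{j\in J}\epsilon_jw_j+\xi. \tag{B.2}$$

This is a regression problem with unit label noise. Its target is supported on $\{1,j_1,\dots,j_K\}\cup J$ and satisfies

$$\sqrt{\Lambda_j}\theta_j^*=-\alpha\epsilon_j\quad(j\in J),\qquad \theta_1^*=\alpha\sum_{j\in J}\epsilon_j\epsilon_j'. \tag{B.3}$$

**Step 2: Membership in the class.** We have $x=\Lambda^{1/2}(I+B)w$ with $\|B\|\le1/2$. Hence $\Lambda/4\preceq H\preceq9\Lambda/4$, which proves the eigenvalue condition and gives

$$\mathcal E(\theta)\ge\tfrac18\sum_j\Lambda_j(\theta_j-\theta_j^*)^2. \tag{B.4}$$

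Since $|1-s|\le1$, operator monotonicity of powers gives

$$\|H^{(1-s)/2}\theta^*\|^2\le4\sum_j\Lambda_j^{1-s}|\theta_j^*|^2\lesssim K^{-1}+\alpha^2\|\epsilon\|^2\max_{j\in J}j^{sq}. \tag{B.5}$$

The source condition in (3.1) holds whenever the right side is $o(1)$.

**Step 3: The reduced trajectory.** Delete one feature $j\in J$, and suppose that either $\epsilon'=0$ or $J=\{j\}$. The reduced problem has label-noise variance $1+\alpha^2\epsilon_j^2\in[1,2]$, so Lemma 1 applies. Let $f_k=\sum_{l\ne j}\theta_{kl}^\circ x_l$ be its predictor. We claim that

$$\sup_{k\le N}\mathbb E\langle\psi,f_k\rangle^2\lesssim1/N. \tag{B.6}$$

Define $\mathcal Kv=\sum_{l\ne j}\langle x_l,v\rangle x_l$. Then $\mathbb Ef_k=(I-(I-\eta\mathcal K)^k)y$. The span of the $w_l$ with $l\in J\cup\{j_1,\dots,j_K\}$ contains $\psi$ and is invariant under $\mathcal K$. On it, $\|\mathcal K\|\le\bar\lambda:=3K^2\lambda_\circ=o(1/T)$.

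Every feature indexed by $J$ is uncorrelated with $y$ and with $f^{(1)},\dots,f^{(K-1)}$. By induction, $\mathcal K^py=f^{(p)}$ for $1\le p<K$. The binomial expansion now gives

$$|\mathbb E\langle\psi,f_k\rangle|\le\|y\|\sum_{p\ge K}(T\bar\lambda)^p\lesssim1/N.$$

The centered variable is a martingale sum. Its $l$th difference is the conditionally centered value of

$$\eta r_l^\circ\big(\mathcal K(I-\eta\mathcal K)^{k-1-l}\psi\big)_l.$$

Its variance is therefore $\lesssim N\eta^2\bar\lambda^2\le1/N$, which proves (B.6).

**Step 4: Consequences for Lemma 5.** Suppose $\|v\|\lesssim1$, $\langle v,y\rangle=0$, and $|\langle v,f_k\rangle|\le|\langle\psi,f_k\rangle|$ for all $k$. The conditional mean of $r_k^\circ(v)_k$ is $\langle v,y-f_k\rangle$. Separating drift and martingale parts over any $p\le N$ consecutive steps gives

$$\mathbb E\Big(\sum_kr_k^\circ(v)_k\Big)^2\lesssim p+p^2/N\lesssim p. \tag{B.7}$$

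This applies to $v=w_j+\epsilon_j\psi$. In the reduced problem, $x_1=w_1$ is independent of the other features and of $y$. Lemma 1 therefore gives

$$\mathbb E(\theta_{k1}^\circ)^2\lesssim\eta. \tag{B.8}$$

It follows that $\mathbb EZ_k^2\lesssim\Lambda_j(\eta^2N+\eta)\lesssim\Lambda_j\eta T$. The first term of (B.1) is thus $O(T\Lambda_j)=o(1)$.

Finally, $(r_k^\circ)^2\ge1/4$ has conditional probability at least $1/2$. If $n\ge\ell^2$, Azuma's inequality gives, with probability $1-o(1)$,

$$\sum_{k\in i}(r_k^\circ)^2\ge n/16\quad\text{for every interval }i. \tag{B.9}$$

If $n<\ell^2$, we instead use Cauchy–Schwarz:

$$\mathbb E\mathcal D^2\le m\ell^2\|U_+-U_-\|^2/\varsigma^2. \tag{B.10}$$

### B.5 Unknown Curvature of Slow Modes

Put

$$m'=\max\{m,T^{1/q}\},\qquad d=\max\big\{j_1,\lceil(m'T^s)^{1/(sq+1)}\rceil\big\}.$$

Since $j_1\approx T^{1/q}$, we have $d\approx(m'T^s)^{1/(sq+1)}\le m'$. In (B.2), take $J=\{d+1,\dots,2d\}$, $\epsilon'=0$, and $\epsilon_j=\pm\delta$, where

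$$\delta^2=\ell^{-3}\min\{1/m',\,1/d,\,\alpha^{-2}d^{-1-sq}\}\approx1/m'.$$

By (B.5), all these problems belong to $\mathcal P$.

Flip the sign of $\epsilon_j$, and put $\xi'=\xi-\alpha\epsilon_jw_j$. The law of $(x_{-j},y)$ does not change. Gaussian regression of $x_j$ on these variables gives

$$U_\pm=\pm\sqrt{\Lambda_j}\,\delta\tilde\psi,\qquad \tilde\psi=\psi-\frac{\alpha\xi'}{1+\alpha^2\delta^2},\qquad \varsigma^2=\frac{\Lambda_j}{1+\alpha^2\delta^2}.$$

We have $\langle\tilde\psi,y\rangle=0$ and $\langle\tilde\psi,f_k\rangle=\langle\psi,f_k\rangle$, so (B.7) applies to $\tilde\psi$.

For $n\ge\ell^2$, the expectation of $\mathcal D^2$ restricted to (B.9) is $\lesssim m\delta^2=o(1)$. For $n<\ell^2$, (B.10) gives $O(m\ell^2\delta^2)=o(1)$. Neighboring observation laws are thus within total variation $o(1)$.

By (B.3) and (B.4), each incorrect sign costs at least $\alpha^2\delta^2/8$. Therefore

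$$\mathcal R\gtrsim\alpha^2\delta^2d\approx(m'T^s)^{-\gamma}=\min\{T^{-s},(mT^s)^{-\gamma}\}.$$

### B.6 The Square-Root Barrier

Take $J=\{j\}$ with $j=j_1+1$, and set

$$\epsilon_j=\tfrac14,\qquad \epsilon_j'=\pm\delta,\qquad \delta^2=\ell^{-5}\min\{1,h/m\}.$$

Both problems belong to $\mathcal P$ by (B.5). They share the law of $(x_{-j},y)$, and

$$U_+-U_-=2\sqrt{\Lambda_j}\,\delta w_1,\qquad \varsigma^2\asymp\Lambda_j.$$

The numerators of $\mathcal D^2$ now telescope:

$$\sum_{k\in i}r_k^\circ(w_1)_k=\frac{\theta_{(i+1)n,1}^\circ-\theta_{in,1}^\circ}{\eta}.$$

By (B.8), this has second moment $O(1/\eta)$, regardless of the length of the interval.

For $n\ge\ell^2$, the expectation of $\mathcal D^2$ restricted to (B.9) is therefore

$$\lesssim\frac{m\delta^2}{\eta n}=\frac{m\delta^2}h=o(1).$$

For $n<\ell^2$, we have $h\le\ell^2$, so (B.10) gives $O(m\ell^2\delta^2)=O(1/\ell)$. Lemma 5 again shows that the observation laws are within total variation $o(1)$.

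By (B.3), the two targets have $\theta_1^*=\pm\alpha\delta/4$. Equation (B.4) gives

$$\mathcal R\gtrsim\alpha^2\delta^2\approx T^{-s}\min\{1,T/m^2\}.$$

This completes the proof of Theorem 3. ∎
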